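# Cumulative Distribution Networks and Gaussian Covariance Graphs: Indecomposability and Rates of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative distribution network (CDN) writes a joint cumulative distribution function (CDF) as a product of CDFs over overlapping sets of variables. We ask how well such products can approximate a Gaussian covariance graph model on $n$ variables. We first show that a nondegenerate Gaussian CDF with a connected covariance graph is a product of two nontrivial CDFs if and only if none of its partial correlations is negative. In particular, a single missing edge rules out every nontrivial factorization.

We then obtain rates of approximation, assuming that the graph is connected and not complete, that the covariance eigenvalues are bounded above and below, and that the nonzero covariances are bounded away from zero. If each variable enters a bounded number of functions, the best CDN improves on independent blocks by at most a constant factor in Kullback–Leibler divergence. If there may be any number of functions, each with at most $k\le(1-\varepsilon)n$ arguments, the smallest divergence has order $n/k$ on trees, $n/k^{1/d}$ on $d$-dimensional grids and $n$ on expanders. A mixture of such CDNs needs a number of components exponential in these quantities to reach total variation distance $1/2$, and this is tight up to the constant in the exponent.

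**Keywords:** graphical models, cumulative distribution networks, covariance graphs, indecomposable distributions, lower bounds

## 1. Introduction

A bi-directed graph describes variables that are dependent because they share unobserved causes. Its missing edges stand for marginal independences, which in the Gaussian case are zeros of the covariance matrix (Kauermann, 1996). Outside the Gaussian case, compact parameterizations of these models are hard to find. Huang and Frey (2011) proposed *cumulative distribution networks* for this purpose. A CDN multiplies CDFs over small sets of variables, has the required marginal independences, and needs no explicit latent variables. The same product was studied as a copula construction by Liebscher (2008).

Some expressive power is lost in return. Example 4 of Huang and Frey (2011) gives a Gaussian model on $X_1\leftrightarrow X_2\leftrightarrow X_3$ that is not a CDN with the same connectivity. Silva, Blundell and Teh (2011) describe the corresponding extra constraints for binary variables. Mazo, Girard and Forbes (2015) bound the pairwise dependence in a class of products of bivariate copulas. Silva (2015) lists the representational power of these products as a subject for further work.

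These results leave open a natural remedy. One could enlarge the functions and let them overlap, so that every local dependence lies well inside some function. On a chain whose variables are independent at distance two, one might expect the error to vanish, or at least to fall exponentially, as the functions grow.

We will show that this remedy fails. In Section 2 we determine which nondegenerate Gaussian CDFs with a connected covariance graph can be factored at all. The closest earlier result known to us is that a bivariate normal distribution is max-infinitely divisible exactly when its correlation is nonnegative (Resnick, 1987, Section 5.2, following Balkema). That result concerns splitting a CDF into arbitrarily many equal factors, whereas we need to exclude even two unequal ones. The general arithmetic of CDFs under multiplication was studied by Zempléni (1987).

In Section 3 we turn this exact statement into a quantitative one, for the well-conditioned sparse models of Definition 2. If a CDN is close to such a model, then after we condition on a small amount of information, most edges have both endpoints controlled by a single function. In Section 4 we deduce that the approximation error is governed by the number of edges that must be cut to split the graph into pieces that fit inside the functions. The lower bounds place no parametric or smoothness restriction on the CDFs being multiplied. To our knowledge, no rates of this kind were previously available for CDNs.

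### 1.1 Notation

The set of variable nodes is $V$, with $n=|V|$. A CDN graph $\mathcal G$ is a bipartite graph between $V$ and a finite, ordered set $S$ of function nodes. Its neighborhoods are $\mathcal N(s)$ and $\mathcal N(\alpha)$, and every $\mathcal N(\alpha)$ is nonempty. Maxima and inequalities between vectors are coordinatewise, and $\partial_T$ is the mixed derivative in the variables of $T\subseteq V$.

We write $\mathrm{KL}$ for Kullback–Leibler divergence, $\mathrm{TV}$ for total variation distance, and
$$B(P,Q)=-\log\int\sqrt{dP\,dQ}$$
for the Bhattacharyya distance. Jensen's inequality and $\min(p,q)\le\sqrt{pq}$ give
$$\min\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}\ge 2B(P,Q),\qquad \mathrm{TV}(P,Q)\ge1-e^{-B(P,Q)}.\tag{1}$$
It therefore suffices to prove lower bounds for $B$.

Let $G$ be a graph on $V$. For a labeling $\sigma$ of $V$, let $\mathrm{cut}(\sigma)$ be the number of edges of $G$ whose endpoints have different labels. Let $e(A)$ be the number of edges with exactly one endpoint in $A$. We set
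$$
\begin{aligned}
\mathrm{cut}(G,\mathcal G)&=\min\{\mathrm{cut}(\sigma):\sigma(\alpha)\in\mathcal N(\alpha)\text{ for all }\alpha\},\\
\mathrm{cut}_k(G)&=\min\{\mathrm{cut}(\sigma):\text{no label is used more than }k\text{ times}\},\\
\iota_k(G)&=\min\{e(A)/|A|:1\le|A|\le k\}.
\end{aligned}
$$

### 1.2 Products of Cumulative Distribution Functions

A product of CDFs is the CDF of a maximum of independent random vectors. We allow these vectors to have coordinates equal to $-\infty$. An *extended CDF* is a function $\mathbf x\mapsto\mathbb P[\mathbf Y\le\mathbf x]$, where $\mathbf Y$ takes values in $[-\infty,\infty)^V$. It *omits* $\alpha$ if $Y_\alpha=-\infty$ almost surely. It is *trivial* if it omits every variable, that is, if it is identically 1.

**Definition 1** *The class $\mathcal Q(\mathcal G)$ consists of the distributions on $\mathbb R^V$ of vectors $\mathbf X=\max_{s\in S}\mathbf Y_s$, where the $\mathbf Y_s\in[-\infty,\infty)^V$ are independent and $Y_{s,\alpha}=-\infty$ for $\alpha\notin\mathcal N(s)$. The class $\mathcal Q_k$ is the union of $\mathcal Q(\mathcal G)$ over all $\mathcal G$ with $|\mathcal N(s)|\le k$ for every $s$.*

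Allowing $-\infty$ inside $\mathcal N(s)$ only strengthens our lower bounds. Replacing it by a very negative constant recovers ordinary CDFs, at an arbitrarily small cost in total variation. Each factor must be the distribution function of a probability measure. Products of more general functions are not considered.

### 1.3 Gaussian Covariance Graph Models

The *covariance graph* $G$ of $N(\mathbf 0,\Sigma)$ joins distinct nodes $\alpha,\beta$ when $\Sigma_{\alpha\beta}\ne0$. We write $K=\Sigma^{-1}$. The partial correlation of $X_\alpha$ and $X_\beta$ given all other variables has the sign of $-K_{\alpha\beta}$.

**Definition 2** *Let $\kappa\ge1$ and $\rho>0$. The distribution $P=N(\mathbf 0,\Sigma)$ is $(\kappa,\rho)$-admissible if*

- *its covariance graph is connected and not complete,*
- *the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and*
- *$|\Sigma_{\alpha\beta}|\ge\rho$ on every edge.*

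Since $\sum_\beta\Sigma_{\alpha\beta}^2\le\kappa^2$, the maximum degree $\Delta$ of $G$ is then at most $\kappa^2/\rho^2$.

**Example 1 (One latent variable per edge)** *Let $G$ be any connected, non-complete graph of maximum degree $\Delta$. Attach independent standard normal variables to its nodes and edges, and put*
$$X_\alpha=\frac1{\sqrt{2\Delta}}\sum_{e\ni\alpha}\xi_e+\sqrt{1-\frac{\deg\alpha}{2\Delta}}\;\xi_\alpha .$$
*The variances are $1$ and the covariances on edges are $1/(2\Delta)$, so the model is $(2,1/(2\Delta))$-admissible. Thus our lower bounds apply even when each latent variable affects only two observations.*

## 2. Indecomposability of Gaussian Cumulative Distribution Functions

We call a CDF *indecomposable* if, whenever it is a product of two extended CDFs, one of them is trivial.

A negative partial correlation means that a very large value of one variable, with all other variables bounded above, forces some second variable to be very small. A maximum of two independent vectors cannot behave in this way if both can raise the second variable. The following theorem shows that this is the only obstruction to factorization.

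**Theorem 3 (Factorization of Gaussian CDFs)** *Let $\Phi$ be the CDF of a nondegenerate Gaussian $N(\mathbf 0,\Sigma)$ whose covariance graph is connected.*

1. *If $\Phi$ is a product of two extended CDFs and one of them omits a variable, then that factor is trivial.*
2. *If $K$ has a positive off-diagonal entry, then $\Phi$ is indecomposable.*
3. *If $K$ has no positive off-diagonal entry, then $\Phi$ is a product of two smooth CDFs on $\mathbb R^V$.*

**Proof** Let $\mathbf X=\max(\mathbf Y,\mathbf Y')$ have CDF $\Phi$, with $\mathbf Y$ and $\mathbf Y'$ independent.

For part 1, suppose that $Y'_\alpha=-\infty$ almost surely, and let $\beta$ be a neighbor of $\alpha$. Then $X_\alpha=Y_\alpha$ is independent of $\mathbf Y'$. For all real $a$ and $t$,
$$\mathbb P[Y'_\beta>a]\le\mathbb P[X_\beta>a\mid t\le X_\alpha\le t+1].$$
The right side tends to zero as $t\Sigma_{\alpha\beta}\to-\infty$. Hence $Y'_\beta=-\infty$ almost surely. By connectivity, the same holds for every coordinate.

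For part 2, let $K_{\alpha\gamma}>0$ with $\gamma\ne\alpha$. Write $\|\mathbf x\|_K^2=\mathbf x^TK\mathbf x$, and let $\mathbf x^*$ be the unique minimizer of this norm on the closed convex set
$$\mathcal C=\{\mathbf x:x_\alpha\ge1,\ x_\beta\le0\text{ for all }\beta\ne\alpha\}.$$
By scaling, $x^*_\alpha=1$. The unit vector $\mathbf e_\alpha$ is not the minimizer, because $\mathbf e_\alpha-u\mathbf e_\gamma$ has smaller norm for small $u>0$. So $x^*_\beta<0$ for some $\beta\ne\alpha$. Fix this $\beta$, and set
$$\mathcal C_0=\mathcal C\cap\{x_\beta=0\},\qquad r=\|\mathbf x^*\|_K,\qquad r_0=\min_{\mathbf x\in\mathcal C_0}\|\mathbf x\|_K>r.$$

Suppose that neither factor omits $\beta$. Then there are $a,p>0$ such that each of $\mathbf Y,\mathbf Y'$ lies in $\{\mathbf y:\mathbf y\le a\mathbf 1,\ y_\beta\ge-a\}$ with probability at least $p$. For $t>0$ define
$$A_t=\{\mathbf y\in[-\infty,\infty)^V:y_\alpha\ge t,\text{ and all other coordinates are at most }a\}.$$
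If $\mathbf X\in A_t$, then $\mathbf Y\in A_t$ or $\mathbf Y'\in A_t$. One of these two events has probability at least $\frac12\mathbb P[\mathbf X\in A_t]$. By independence,
$$\mathbb P[\mathbf X\in A_t,\ X_\beta\ge-a]\ge\frac p2\,\mathbb P[\mathbf X\in A_t].\tag{2}$$

The set $A_t$ contains the cube $t\mathbf x^*+[0,a]^V$. Hence the right side of (2) is at least $\exp(-t^2r^2/2-O(t))$ as $t\to\infty$.

The set on the left side is closed and convex in $\mathbb R^V$, and each of its points is within sup-norm distance $a$ of $t\mathcal C_0$. Its minimum $K$-norm is therefore at least $tr_0-O(1)$. A closed convex set of minimum $K$-norm $u>0$ lies in a half-space at that distance, so its Gaussian probability is at most $e^{-u^2/2}$. Thus the left side of (2) is at most $\exp(-t^2r_0^2/2+O(t))$. This contradicts (2) for large $t$.

So one factor omits $\beta$, and it is trivial by part 1. Part 3 is not needed for the lower bounds and is proved in Appendix A.1. ■

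The condition in part 3 is that of multivariate total positivity (Karlin and Rinott, 1983). It is incompatible with a missing edge.

**Corollary 4** *A nondegenerate Gaussian CDF whose covariance graph is connected and not complete is indecomposable.*

**Proof** Suppose that $K$ has no positive off-diagonal entry. Let $u$ be its largest eigenvalue. The matrix $\mathbf I-K/u$ is entrywise nonnegative and has eigenvalues in $[0,1)$, so
$$\Sigma=u^{-1}\sum_{i\ge0}(\mathbf I-K/u)^i.\tag{3}$$
The graph of nonzero entries of $K$ is connected, since otherwise $\Sigma$ would be block diagonal. By (3), every entry of $\Sigma$ is then positive, contrary to the hypothesis. Hence part 2 of Theorem 3 applies. ■

In particular, the Gaussian in Example 4 of Huang and Frey (2011) has no nontrivial factorization, even if every function may depend on all three variables.

## 3. Ownership of Variables in a Cumulative Distribution Network

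In this section we fix $\kappa$ and $\rho$, and "admissible" means $(\kappa,\rho)$-admissible. We will apply Corollary 4 to small marginals, and then combine the resulting local statements.

### 3.1 Local Ownership

**Lemma 5** *If $P$ is admissible, then every edge $e$ of $G$ is contained in a set $V_e$ of at most five nodes on which the marginal of $P$ is admissible.*

**Proof** Take a maximal clique containing $e$. As $G$ is connected and not complete, some node $\gamma$ outside the clique has a neighbor $\gamma'$ in it. By maximality, $\gamma$ also has a non-neighbor $\gamma''$ in it. The set $V_e=e\cup\{\gamma,\gamma',\gamma''\}$ induces a connected, non-complete graph. The other two conditions pass to principal submatrices. ■

We call $V_e$ the *window* of $e$. For an integer $j\ge1$, let $q_j(y)$ be the number of points of the grid $\{i/j:i\in\mathbb Z,\ |i|\le j^2\}$ that are smaller than $y$. This nondecreasing map takes $2j^2+2$ values, and we apply it to vectors coordinatewise. We say that $s$ *owns* $\alpha$ at resolution $j$ if
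$$q_j(Y_{s,\alpha})>0\quad\text{and}\quad q_j(Y_{s,\alpha})>q_j(Y_{s',\alpha})\ \text{ for all }s'\ne s.$$
An owner of $\alpha$ belongs to $\mathcal N(\alpha)$ and is the unique maximizer of $s\mapsto Y_{s,\alpha}$.

**Lemma 6 (Local ownership)** *For each $\eta\in(0,1)$, the following holds for all $j\ge j_0(\kappa,\rho,\eta)$. Let $\mathbf X'$ be an admissible Gaussian vector with at most five coordinates. Let $(\mathbf Y_s)$ be any finite family of independent vectors with the same index set and entries in $[-\infty,\infty)$. If the laws of $q_j(\max_s\mathbf Y_s)$ and $q_j(\mathbf X')$ are within total variation distance $1/j$, then some fixed $s$ owns all the coordinates with probability at least $1-\eta$.*

**Proof** Suppose that there are counterexamples for arbitrarily large $j$. Admissible covariance matrices of a given size form a compact set. Passing to a subsequence, we may assume that the dimension is fixed and that the covariances converge to an admissible $\Sigma$. At all grid points, the CDFs of $\max_s\mathbf Y_s$ and $\mathbf X'$ differ by at most $1/j$. Hence $\max_s\mathbf Y_s$ converges in distribution to $N(\mathbf 0,\Sigma)$.

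Fix a coordinate $\alpha$. Put $a_s=\mathbb P[Y_{s,\alpha}\le0]$ and $a=\prod_sa_s$, so that $a\to1/2$. Let $s^*$ be the first index at which the running product of the $a_s$ falls below $\sqrt a$. Let $\mathbf U$ and $\mathbf U'$ be the maxima of the vectors before and after $s^*$, an empty maximum being $-\infty$. Then
$$\mathbb P[U_\alpha\le0]\ge\sqrt a,\qquad\mathbb P[U'_\alpha\le0]\ge\sqrt a.$$

Since $[-\infty,\infty]$ is compact, $(\mathbf U,\mathbf Y_{s^*},\mathbf U')$ converges in distribution along a further subsequence. The three limits are independent and their maximum has law $N(\mathbf 0,\Sigma)$. In particular, none takes the value $+\infty$.

By Corollary 4, the limit of $\mathbf U$ is either identically $-\infty$ or has law $N(\mathbf 0,\Sigma)$. The second case is impossible, because the limit gives the closed set $\{y_\alpha\le0\}$ probability at least $1/\sqrt2$. The same argument applies to $\mathbf U'$. Thus $\mathbf U$ and $\mathbf U'$ tend to $-\infty$ in probability, and $\mathbf Y_{s^*}$ tends to $N(\mathbf 0,\Sigma)$.

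For a sufficiently large fixed integer $t$, the event $\max(\mathbf U,\mathbf U')<-t\mathbf 1<\mathbf Y_{s^*}$ therefore eventually has probability greater than $1-\eta$. Once $j\ge t$, the number $-t$ is a grid point, so $s^*$ owns every coordinate on this event. This is a contradiction. ■

### 3.2 From Local Ownership to a Labeling of the Graph

A bound on $B(P,Q)$ does not by itself make the small marginals of $Q$ close to those of $P$, since $Q$ may resemble $P$ only on a rare event. We will pass to a distribution lying between the two, and then restore independence of the $\mathbf Y_s$ locally by conditioning. The conditioning step is a form of the *wringing* technique of Dueck (1981) and Ahlswede (1982). The variables we condition on are quantized versions of the auxiliary indicators of Silva (2015).

Let $Q\in\mathcal Q(\mathcal G)$ satisfy $b=B(P,Q)<\infty$, and let $\mu$ be the product law of $\mathbf Y=(\mathbf Y_s)_{s\in S}$. Let $f_P$ and $f_Q$ be densities of $P$ and $Q$ with respect to $P+Q$. Define the *tilted law* $\nu$ by
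$$\frac{d\nu}{d\mu}=e^{b}\sqrt{\frac{f_P(\mathbf X)}{f_Q(\mathbf X)}},\qquad\mathbf X=\max_s\mathbf Y_s.$$
We use superscripts for marginal laws. The law $\nu^{\mathbf X}$ has density $e^b\sqrt{f_Pf_Q}$, and $\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu^{\mathbf X}\|Q)$. Adding the two log-likelihood ratios gives
$$\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\nu^{\mathbf X}\|P)=2b.\tag{4}$$

Given $\mathbf Y$, we say that a labeling $\sigma$ *misassigns* $\alpha$ if $\sigma(\alpha)$ is not the unique maximizer of $s\mapsto Y_{s,\alpha}$.

**Proposition 7 (Global ownership)** *Let $P$ be admissible and $0<\eta<1/2$. Suppose that $|\mathcal N(\alpha)|\le D$ for all $\alpha$. Then there is a labeling $\sigma$, depending on $\mathbf Y$ and satisfying $\sigma(\alpha)\in\mathcal N(\alpha)$, such that*
$$\mathbb E_\nu\,\mathrm{cut}(\sigma)\le Cb\log(2D)$$
*and, for every fixed $U\subseteq V$,*
$$\mathbb E_\nu\,\big|\{\alpha\in U:\sigma\text{ misassigns }\alpha\}\big|\le\eta|U|+Cb\log(2D).$$
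*The constant $C$ depends only on $\kappa,\rho,\eta$.*

**Proof** Choose $j\ge1/\eta$ so that Lemma 6 holds with $\eta/2$, and put $\delta=1/(2j^2)$. By Pinsker's inequality, a divergence of at most $\delta$ implies a total variation distance of at most $1/(2j)$. Below, $C$ may change from line to line.

Let $Z_\alpha$ record $q_j(X_\alpha)$, together with the first and the last $s\in\mathcal N(\alpha)$ for which $q_j(Y_{s,\alpha})=q_j(X_\alpha)$. Put $Z_e=(Z_\alpha)_{\alpha\in V_e}$. This variable has three properties.

- It takes at most $((2j^2+2)D^2)^5$ values.
- It determines $q_j(\mathbf X_{V_e})$ and the owner, if any, of each node of $V_e$.
- Each event $\{Z_e=z\}$ is a product of events concerning the individual vectors $\mathbf Y_s$.

For the last property, note that a value of $Z_\alpha$ requires the two recorded functions to be at the recorded level. It requires the members of $\mathcal N(\alpha)$ between them to be at or below that level, and the remaining members to be strictly below it.

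*Step 1: Conditioning.* We build a decision tree whose nodes are events, starting from the whole sample space. At a node $w$, let $\nu_w$ and $\mu_w$ be the conditional laws. If some edge $e$ satisfies
$$\mathrm{KL}(\nu_w^{Z_e}\|\mu_w^{Z_e})>\delta,$$
we choose one such edge and split $w$ according to the values of $Z_e$ that have positive $\nu_w$-probability. Otherwise $w$ is a leaf. No edge is used twice on a branch, so the tree is finite. Every node is a product event, so the $\mathbf Y_s$ remain independent under every $\mu_w$.

Let $W$ be the leaf reached under $\nu$, and let $L$ be its depth. The chain rule for divergence and (4) give
$$\delta\,\mathbb E_\nu L\le\mathrm{KL}(\nu\|\mu)\le2b.$$
The chain rule for entropy then gives
$$H(W)\le5\log\big((2j^2+2)D^2\big)\,\mathbb E_\nu L\le Cb\log(2D).$$
Consequently,
$$\mathbb E_\nu\,\mathrm{KL}(\nu_W^{\mathbf X}\|P)=\mathrm{KL}(\nu^{\mathbf X}\|P)+I_\nu(\mathbf X;W)\le2b+H(W)\le Cb\log(2D).\tag{5}$$

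*Step 2: Counting bad edges.* Call $e$ *bad* at a leaf $w$ if
$$\mathrm{KL}\big(\nu_w^{\mathbf X_{V_e}}\,\|\,P^{\mathbf X_{V_e}}\big)>\delta,$$
and *good* otherwise. Windows are connected and have at most five nodes. So the window of one edge meets or is adjacent to the windows of a number of edges bounded in terms of $\Delta$. We can therefore color the edges with $\chi=\chi(\Delta)$ colors so that windows of one color are disjoint and non-adjacent.

Under $P$, windows of one color are uncorrelated and hence mutually independent. Divergence from a product law is at least the sum of the marginal divergences. Thus
$$\sum_e\mathrm{KL}\big(\nu_w^{\mathbf X_{V_e}}\,\|\,P^{\mathbf X_{V_e}}\big)\le\chi\,\mathrm{KL}(\nu_w^{\mathbf X}\|P).$$
By (5), the expected number of bad edges is at most $Cb\log(2D)$.

*Step 3: Labeling.* Fix a leaf $w$ and a good edge $e$. The law of $q_j(\mathbf X_{V_e})$ under $\mu_w$ is within $1/(2j)$ of its law under $\nu_w$, because $w$ is a leaf. The latter is within $1/(2j)$ of its law under $P$, because $e$ is good.

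Lemma 6 now applies to the product law $\mu_w$. It gives a function node $s_e$ that owns all of $V_e$ with $\mu_w$-probability at least $1-\eta/2$. This event is determined by $Z_e$, so its $\nu_w$-probability is at least
$$1-\frac\eta2-\frac1{2j}\ge1-\eta>\frac12.$$
A node has at most one owner. Hence good edges with a common endpoint have the same $s_e$.

Set $\sigma(\alpha)=s_e$ if $\alpha$ lies on a good edge $e$, and otherwise let $\sigma(\alpha)$ be the first element of $\mathcal N(\alpha)$. Only bad edges can be cut. A node on a good edge is misassigned with $\nu_w$-probability at most $\eta$. The number of other nodes is at most twice the number of bad edges. Averaging over $w$ proves both claims. ■

## 4. Rates of Approximation

Throughout this section, $\mathsf d(P,Q)$ denotes any one of $B(P,Q)$, $\mathrm{KL}(P\|Q)$ and $\mathrm{KL}(Q\|P)$. Our benchmark is the approximation that splits the variables into blocks and treats the blocks as independent.

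**Lemma 8** *Let $P$ be $(\kappa,\rho)$-admissible, and let $P_\sigma$ be the product of its marginals on the label classes of $\sigma$. Then $\mathsf d(P,P_\sigma)\le\kappa^4\,\mathrm{cut}(\sigma)$.*

**Proof** The covariance $\Sigma_0$ of $P_\sigma$ has eigenvalues in $[1/\kappa,\kappa]$. The matrix $\Gamma=\Sigma-\Sigma_0$ has $2\,\mathrm{cut}(\sigma)$ nonzero entries, each at most $\kappa$ in absolute value. The formula for Gaussian divergences gives
$$\mathrm{KL}(P\|P_\sigma)+\mathrm{KL}(P_\sigma\|P)=\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Gamma\Sigma^{-1}\Gamma)\le\tfrac12\kappa^2\|\Gamma\|_F^2\le\kappa^4\,\mathrm{cut}(\sigma).$$
The bound for $B$ follows from (1). ■

### 4.1 Networks with a Given Graph

The benchmark is optimal up to a constant on every CDN graph whose variable nodes have bounded degree. The functions may have any number of arguments.

**Theorem 9 (Approximation on a given graph)** *Let $P$ be $(\kappa,\rho)$-admissible with covariance graph $G$. Let $\mathcal G$ be a CDN graph with $|\mathcal N(\alpha)|\le D$ for all $\alpha$. Then, for some $c=c(\kappa,\rho)>0$,*
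$$\frac{c}{\log(2D)}\,\mathrm{cut}(G,\mathcal G)\ \le\ \inf_{Q\in\mathcal Q(\mathcal G)}\mathsf d(P,Q)\ \le\ \kappa^4\,\mathrm{cut}(G,\mathcal G).$$

**Proof** We may assume that $B(P,Q)<\infty$ in the lower bound. Apply Proposition 7 with $\eta=1/4$. Every realization of $\sigma$ cuts at least $\mathrm{cut}(G,\mathcal G)$ edges, which gives the bound for $B$, and (1) gives the other two. For the upper bound, an optimal labeling $\sigma$ has $P_\sigma\in\mathcal Q(\mathcal G)$, so Lemma 8 applies. ■

### 4.2 Networks with Functions of Bounded Size

We next allow any CDN in $\mathcal Q_k$. A variable may now enter as many as $\binom{n-1}{k-1}$ functions with different argument sets, so the factor $\log(2D)$ is too large a loss. To avoid it, we merge the functions at random into two groups and apply Proposition 7 with $D=2$. We then recover individual functions from the binary labels, as in the decoding of a Hadamard code. The use of a random threshold is borrowed from rounding methods for cut problems (Călinescu, Karloff and Rabani, 2000).

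**Theorem 10 (Approximation with at most $k$ arguments per function)** *Let $P$ be $(\kappa,\rho)$-admissible with covariance graph $G$, and let $\lambda>1$. There is $c=c(\kappa,\rho,\lambda)>0$ such that, for every integer $k\ge1$,*
$$c\,\max\Big\{n\,\iota_{\lambda k}(G),\ \frac{\mathrm{cut}_{\lambda k}(G)}{\log n}\Big\}\ \le\ \inf_{Q\in\mathcal Q_k}\mathsf d(P,Q)\ \le\ \kappa^4\,\mathrm{cut}_k(G).$$

**Proof** The upper bound is Lemma 8. For the lower bound, fix $Q\in\mathcal Q_k$ with $b=B(P,Q)<\infty$, and draw $\mathbf Y$ from the tilted law $\nu$. Let $\pi(\alpha)$ be the first $s$ with $Y_{s,\alpha}=X_\alpha$. Then $\pi(\alpha)\in\mathcal N(\alpha)$, so $\pi$ uses each label at most $k$ times. Put $\eta=(\lambda-1)/(80\lambda)$. All constants below depend only on $\kappa,\rho,\lambda$.

*Step 1: Merging.* For a map $h:S\to\{0,1\}$, the two vectors $\max_{h(s)=0}\mathbf Y_s$ and $\max_{h(s)=1}\mathbf Y_s$ represent $Q$ as a CDN with two functions, each adjacent to all of $V$. Since $d\nu/d\mu$ depends only on $\mathbf X$, the tilted law of this representation is the image of $\nu$.

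Proposition 7 with $D=2$ therefore gives a labeling $\sigma_h:V\to\{0,1\}$ that is a function of $\mathbf Y$. Unless $\sigma_h$ misassigns $\alpha$ in the merged network, we have $\sigma_h(\alpha)=h(\pi(\alpha))$.

*Step 2: Decoding.* Holding $\mathbf Y$ fixed, choose $h$ uniformly and define
$$g_\alpha(s)=\mathbb P_h[\sigma_h(\alpha)=h(s)].$$
For $s\ne s'$ we have $\mathbb P_h[h(s)=h(s')]=1/2$, so $g_\alpha(s)+g_\alpha(s')\le3/2$. Hence at most one $s$ has $g_\alpha(s)>0.8$. Draw $\tau$ uniformly from $[0.8,0.9]$, independently of $\mathbf Y$, and form the disjoint sets
$$A_s=\{\alpha:g_\alpha(s)>\tau\}.$$

Consider an edge $\alpha\beta$. At most two indices $s$ have $\max\{g_\alpha(s),g_\beta(s)\}>0.8$. For each of them, the probability over $\tau$ that $A_s$ contains exactly one endpoint is at most
$$10\,|g_\alpha(s)-g_\beta(s)|\le10\,\mathbb P_h[\sigma_h(\alpha)\ne\sigma_h(\beta)].$$
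Summing over edges and averaging gives
$$\mathbb E\sum_se(A_s)\le20\,\mathbb E_h\mathbb E_\nu\,\mathrm{cut}(\sigma_h)\le Cb.\tag{6}$$

Call $\alpha$ *lost* if $g_\alpha(\pi(\alpha))\le0.9$. A lost node is misassigned for at least a tenth of all $h$. By Proposition 7, a fixed set $U\subseteq V$ contains on average at most $10\eta|U|+Cb$ lost nodes. A node that is not lost lies in $A_{\pi(\alpha)}$. Hence each $A_s$ contains at most $k$ nodes that are not lost.

*Step 3: Keeping the small sets.* Fix $U\subseteq V$, and call $s$ *small* if $|A_s\cap U|\le\lambda k$. Let $U'$ be what remains of $U$ after removing $A_s$ for every small $s$.

If $s$ is not small, at least a fraction $1-1/\lambda$ of $A_s\cap U$ is lost. Nodes that lie in no $A_s$ are also lost. Therefore
$$\mathbb E|U'|\le\frac{\lambda}{\lambda-1}\,\big(10\eta|U|+Cb\big)\le\frac{|U|}8+C'b.$$
Apply Markov's inequality, with a factor of three, to this bound and to (6). For each $U$, we obtain an outcome in which
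$$\sum_se(A_s)\le C_1b\qquad\text{and}\qquad|U'|\le\frac{|U|}2+C_1b.\tag{7}$$

*Step 4: The two bounds.* First take $U=V$. The small sets have size at most $\lambda k$ and cover at least $n/2-C_1b$ nodes. Thus $\iota_{\lambda k}(G)(n/2-C_1b)\le C_1b$. Since $\iota_{\lambda k}(G)\le\Delta$,
$$n\,\iota_{\lambda k}(G)\le2C_1(1+\Delta)\,b.$$

Next apply (7) repeatedly, with $U_0=V$ and $U_{i+1}=U_i'$. After $r=\lceil\log_2n\rceil+1$ rounds we have $|U_r|\le\frac12+2C_1b$. As $|U_r|$ is an integer, this implies $|U_r|\le4C_1b$.

The sets $A_s\cap U_i$ removed along the way, together with the singletons of $U_r$, partition $V$ into parts of size at most $\lambda k$. Consider an edge cut by this partition. Either it lies inside $U_r$, or it is counted by some $e(A_s)$ in the first round that removes one of its endpoints. Hence
$$\mathrm{cut}_{\lambda k}(G)\le(r+4\Delta)\,C_1b.$$
Together with (1), these two bounds prove the theorem. ■

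The upper and lower bounds have the same order on the standard families of sparse graphs. We call $G$ a $\theta$-expander if $e(A)\ge\theta\min\{|A|,n-|A|\}$ for all $A\subseteq V$.

**Corollary 11 (Sharp rates)** *Let $P$ be $(\kappa,\rho)$-admissible, let $\varepsilon\in(0,1)$, and let $1\le k\le(1-\varepsilon)n$. Up to constant factors depending only on $\kappa,\rho,\varepsilon$ and, where present, $d$ or $\theta>0$, the error is as follows.*

| Covariance graph | Order of $\inf_{Q\in\mathcal Q_k}\mathsf d(P,Q)$ |
|---|---|
| chain or any other tree | $n/k$ |
| grid $\{1,\dots,\ell\}^d$ | $n/k^{1/d}$ |
| $\theta$-expander | $n$ |

**Proof** Take $\lambda=1+\varepsilon$, so that $\lambda k\le(1-\varepsilon^2)n$. Every nonempty $A$ with $|A|\le\lambda k$ is then a proper subset of $V$, and $\min\{|A|,n-|A|\}\ge\varepsilon^2|A|$.

For a tree, $e(A)\ge1$ gives $\iota_{\lambda k}\ge1/(2k)$. For the upper bound, root the tree and take a lowest node whose subtree has more than $k$ nodes. One of its children has a subtree of size between $k/\Delta$ and $k$. Cutting off this subtree and repeating gives $\mathrm{cut}_k\le\Delta n/k$.

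For a grid, the edge-isoperimetric inequality of Bollobás and Leader (1991) implies $e(A)\ge\min\{|A|,n-|A|\}^{1-1/d}$ for nonempty proper $A$. Hence $\iota_{\lambda k}\ge\varepsilon^2(2k)^{-1/d}$. Cutting into boxes of side at most $\lfloor k^{1/d}\rfloor$ removes at most $dn/\lfloor k^{1/d}\rfloor$ edges.

For an expander, $\iota_{\lambda k}\ge\theta\varepsilon^2$ and $\mathrm{cut}_k\le\Delta n/2$. In each case Theorem 10 gives the result. ■

### 4.3 Mixtures of Cumulative Distribution Networks

A further way to enlarge the model is to add a discrete latent variable that selects one of several CDNs. Let $M_k(P)$ be the smallest number of members of $\mathcal Q_k$ that have a mixture within total variation distance $1/2$ of $P$. Different components may use different graphs.

**Theorem 12 (Size of mixtures)** *Let $P$ be $(\kappa,\rho)$-admissible, and put $b_k=\inf_{Q\in\mathcal Q_k}B(P,Q)$. Then, for some $C=C(\kappa)$,*
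$$\tfrac14\,e^{2b_k}\le M_k(P)\le e^{C\,\mathrm{cut}_k(G)}.$$
*The upper bound is achieved by Gaussian components with independent blocks.*

**Proof** Let $Q=\sum_{i=1}^Mw_iQ_i$ with $Q_i\in\mathcal Q_k$. Subadditivity of the square root and the Cauchy–Schwarz inequality give
$$e^{-B(P,Q)}\le\sum_i\sqrt{w_i}\,e^{-B(P,Q_i)}\le\sqrt M\,e^{-b_k}.$$
If $\mathrm{TV}(P,Q)\le1/2$, then the left side is at least $1/2$ by (1). This proves the lower bound. The upper bound is proved in Appendix A.2. ■

### 4.4 Discussion

Consider Example 1 on a chain. Although variables at distance two are independent, the best divergence per variable falls only as $1/k$. For $k\le n/2$, every CDN in $\mathcal Q_k$ is at total variation distance at least $1-e^{-cn/k}$ from the target. Meanwhile, a general derivative-sum-product update at a function with $k$ arguments sums over $2^{k-1}$ subsets (Huang and Frey, 2011, Table 2).

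On a bounded-degree expander, even functions that each contain 99% of the variables gain only a constant factor over complete independence. A mixture of such networks needs $e^{\Theta(n)}$ components.

Increasing bijections of the individual coordinates commute with maxima and preserve all the distances used here. The results therefore also hold for the corresponding Gaussian copulas with any continuous, strictly increasing marginal CDFs on $\mathbb R$.

## 5. Conclusion

We have shown that the three-variable counterexample of Huang and Frey (2011) is an instance of a general obstruction. Every nondegenerate Gaussian CDF with a connected, non-complete covariance graph is indecomposable. For admissible models, this forces an accurate CDN to divide the variables among its functions, and to pay for the edges that the division cuts. The resulting lower bounds match independent blocks on every CDN graph of bounded variable degree. For trees, grids and expanders, they match with no bound on that degree.

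### 5.1 Future Work

The constants in our lower bounds come from the compactness argument of Lemma 6 and are not explicit. They may be very small when correlations are weak, so overlap could still give useful constant-factor gains in practice. An effective version of that lemma would measure these gains.

For arbitrary covariance graphs and unbounded variable degree, Theorem 10 loses a factor of $\log n$ and replaces $k$ by $\lambda k$. We have not determined whether these losses are necessary. We have also not determined the rates for totally positive Gaussians, such as autoregressions with a positive coefficient. By part 3 of Theorem 3, the local obstruction is absent there.

## Appendix A.

### A.1 Factoring a Totally Positive Gaussian

Here we prove part 3 of Theorem 3. Constants may depend on $\Sigma$.

By (3), $\Sigma$ is entrywise nonnegative, so $\mathbf c=\Sigma\mathbf 1$ has positive entries. Replacing $X_\alpha$ by $X_\alpha/c_\alpha$ replaces $K$ by $\operatorname{diag}(\mathbf c)K\operatorname{diag}(\mathbf c)$, whose row sums are the $c_\alpha$. We may therefore assume that $K\mathbf 1\ge\mathbf 0$.

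Fix a smooth univariate CDF $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\Lambda(\mathbf x)=\int_{-\infty}^0\Big(1-\prod_\alpha\psi(x_\alpha-r)\Big)dr,\qquad m(\mathbf x)=\min_\alpha x_\alpha.$$
Then $\Lambda$ is smooth and $0\le\Lambda\le\max\{0,1-m\}$. For $0<\epsilon\le1$, put
$$F_1=e^{-\epsilon\Lambda},\qquad F_2=\Phi\,e^{\epsilon\Lambda}.$$

The function $F_1$ is a CDF by the Poisson construction of Balkema and Resnick (1977). Explicitly, it is the CDF of $\max_i(r_i\mathbf 1+\mathbf U_i)$. Here $(r_i)$ is a Poisson process of rate $\epsilon$ on $(-\infty,0]$, and all coordinates of all the $\mathbf U_i$ are independent with CDF $\psi$.

It remains to show that $F_2$ is a CDF for small $\epsilon$. For nonempty $T\subseteq V$,
$$\partial_T\Lambda(\mathbf x)=-\int_{-\infty}^0\prod_{\alpha\in T}\psi'(x_\alpha-r)\prod_{\beta\notin T}\psi(x_\beta-r)\,dr.$$
This is bounded uniformly in $\mathbf x$. The integrand vanishes unless $r\le m(\mathbf x)$ and $x_\alpha\le r+1$ for all $\alpha\in T$. So the derivative vanishes unless $T$ is contained in
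$$T(\mathbf x)=\{\alpha:x_\alpha\le1+\min(0,m(\mathbf x))\}.$$
By the chain rule, for nonempty $T$,
$$|\partial_Te^{\epsilon\Lambda}|\le C\epsilon\,e^{\epsilon\Lambda}\,\mathbf 1[T\subseteq T(\mathbf x)].\tag{8}$$

For $\alpha\in T(\mathbf x)$, the signs of the entries of $K$ give
$$(K\mathbf x)_\alpha=(K\mathbf 1)_\alpha x_\alpha+\sum_{\beta\ne\alpha}|K_{\alpha\beta}|(x_\alpha-x_\beta)\le(K\mathbf 1)_\alpha+\sum_{\beta\ne\alpha}|K_{\alpha\beta}|=K_{\alpha\alpha}.$$
Let $f$ be the Gaussian density. For nonempty $T\subseteq T(\mathbf x)$, with $\mathbf u$ extended by zeros outside $T$, it follows that
$$\partial_{V\setminus T}\Phi(\mathbf x)=f(\mathbf x)\int_{[0,\infty)^T}\exp\big(\mathbf u^TK\mathbf x-\tfrac12\mathbf u^TK\mathbf u\big)\,d\mathbf u\le Cf(\mathbf x).\tag{9}$$
Combining (8) and (9) with the product rule gives
$$\partial_VF_2\ge(1-C'\epsilon)\,f\,e^{\epsilon\Lambda},$$
which is positive for small $\epsilon$.

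Finally, $F_2\to1$ as $m(\mathbf x)\to\infty$. Also $F_2\to0$ as $m(\mathbf x)\to-\infty$, because $\Phi$ has Gaussian decay in $m(\mathbf x)$ while $\Lambda$ grows at most linearly. Thus $F_2$ is the CDF of the density $\partial_VF_2$, and $\Phi=F_1F_2$. ■

### A.2 Constructing a Mixture of Independent Blocks

Here we prove the upper bound of Theorem 12. Take a partition into blocks of size at most $k$ that cuts $m=\mathrm{cut}_k(G)$ edges. If $m=0$, one component suffices, so assume that $m\ge1$.

Let $\Sigma_0$ and $\Gamma$ be as in Lemma 8, and put $K_0=\Sigma_0^{-1}$. Let $\Pi$ be the coordinate projection onto the at most $2m$ endpoints of cut edges. The identities $K=K_0-K_0\Gamma K=K_0-K\Gamma K_0$ give
$$K=K_0+K_0JK_0,\qquad J=\Gamma K\Gamma-\Gamma.$$
Here $J=\Pi J\Pi$. Since $\|\Gamma\|\le\kappa$ in operator norm, we also have $\|J\|\le2\kappa^3$.

The matrix $K_1=K_0+2\kappa^3K_0\Pi K_0$ is block diagonal. The difference $K_1-K=K_0(2\kappa^3\Pi-J)K_0$ is positive semidefinite, with rank at most $2m$ and norm at most $4\kappa^5$.

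We can thus generate $\mathbf X\sim P$ by drawing $\boldsymbol\xi\sim N(\mathbf 0,\Sigma-K_1^{-1})$ and then drawing from $P_{\boldsymbol\xi}=N(\boldsymbol\xi,K_1^{-1})$. Each $P_{\boldsymbol\xi}$ has independent blocks and belongs to $\mathcal Q_k$. The mutual information is
$$I=I(\boldsymbol\xi;\mathbf X)=\tfrac12\log\det(\Sigma K_1)\le m\log(1+4\kappa^6).$$

We finish with the soft-covering argument (Wyner, 1975; Cuff, 2013). Let $R=dP_{\boldsymbol\xi}/dP$, and draw $M$ independent copies $\boldsymbol\xi_i$ of $\boldsymbol\xi$. Split $R$ according to whether $R\le e^t$. For each $\mathbf x$, the average of the $M$ bounded parts has variance at most $e^t/M$. The other part has mean total mass $\mathbb P[\log R>t]$, computed under the joint law of $(\boldsymbol\xi,\mathbf X)$. Hence
$$\mathbb E\,\mathrm{TV}\Big(P,\frac1M\sum_iP_{\boldsymbol\xi_i}\Big)\le\frac12\sqrt{\frac{e^t}M}+\mathbb P[\log R>t].$$
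Since $u\log(1/u)\le1$, the positive part of $\log R$ has expectation at most $I+1$ under the joint law. Taking $t=4(I+1)$ and $M=\lceil4e^t\rceil$ makes the right side at most $1/2$. Some choice of the $\boldsymbol\xi_i$ achieves this bound, and $\log M\le C(\kappa)\,m$. ■

## References

R. Ahlswede. An elementary proof of the strong converse theorem for the multiple-access channel. *Journal of Combinatorics, Information and System Sciences*, 7:216–230, 1982.

A. A. Balkema and S. I. Resnick. Max-infinite divisibility. *Journal of Applied Probability*, 14:309–319, 1977.

B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11:299–314, 1991.

G. Călinescu, H. Karloff and Y. Rabani. An improved approximation algorithm for multiway cut. *Journal of Computer and System Sciences*, 60:564–574, 2000.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59:7071–7096, 2013.

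G. Dueck. The strong converse of the coding theorem for the multiple-access channel. *Journal of Combinatorics, Information and System Sciences*, 6:187–196, 1981.

J. C. Huang and B. J. Frey. Cumulative distribution networks and the derivative-sum-product algorithm: Models and inference for cumulative distribution functions on graphs. *Journal of Machine Learning Research*, 12:301–348, 2011.

S. Karlin and Y. Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 52/53:419–438, 1983.

G. Kauermann. On a dualization of graphical Gaussian models. *Scandinavian Journal of Statistics*, 23:105–116, 1996.

E. Liebscher. Construction of asymmetric multivariate copulas. *Journal of Multivariate Analysis*, 99:2234–2250, 2008.

G. Mazo, S. Girard and F. Forbes. A class of multivariate copulas based on products of bivariate copulas. *Journal of Multivariate Analysis*, 140:363–376, 2015.

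S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes.* Springer, 1987.

R. Silva. Bayesian inference in cumulative distribution fields. arXiv:1511.02796, 2015.

R. Silva, C. Blundell and Y. W. Teh. Mixed cumulative distribution networks. In *Proceedings of AISTATS*, 2011. arXiv:1008.5386.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21:163–179, 1975.

A. Zempléni. The description of the class $I_0$ in the multiplicative structure of distribution functions. In *Mathematical Statistics and Probability Theory, Volume A*. Reidel, 1987.
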